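# A short proof of the limit theorem for the Kullback-Leibler bandwidth selector

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kim (2000) stated that the Kullback-Leibler bandwidth and the minimizer of average square error (ASE) differ by an asymptotically normal quantity of order $n^{-3/10}$. We give a short, self-contained proof for nondegenerate bounded weights on whose support the density is bounded away from zero. One weighted integral, estimated by moments at fixed bandwidths, yields consistency, the rate and the linear expansion together. The kernel needs only a continuous derivative rather than a Hölder continuous one. We also show that the printed statement needs two corrections: the weight must be restricted, and it must appear in the constants.

*Keywords:* Average square error, Efron-Stein inequality, Kernel density estimator, Kullback-Leibler cross-validation.

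## 1. INTRODUCTION

Let $X, X_1,\dots,X_n$ be independent real random variables with density $f$. Write $K_h(x)=h^{-1}K(x/h)$. The kernel estimator and its leave-one-out version are

$$\hat f_h(x)=\frac1n\sum_{i}K_h(x-X_i),\qquad \hat f_{j,h}(x)=\frac1{n-1}\sum_{i\ne j}K_h(x-X_i).$$

Given a weight $w\ge0$, put $u=wf$. The ASE and the Kullback-Leibler criterion are

$$d_A(h)=\frac1n\sum_j[\hat f_h(X_j)-f(X_j)]^2\,\frac{w(X_j)}{f(X_j)},$$

$$CV(h)=-\frac2n\log KL(h)=2\int\hat f_hu-\frac2n\sum_ju(X_j)\log\hat f_{j,h}(X_j).$$

Terms with $w(X_j)=0$ are omitted, and the logarithm of a nonpositive number is $-\infty$. Fix $0<\delta<1/5$. Let $\hat h_0$ and $\hat h_K$ be any measurable minimizers of $d_A$ and $CV$ over $H_n=[n^{-1+\delta},n^{-\delta}]$, the range used in Kim (2000).

Marron (1987) proved the asymptotic optimality of this selector, and Kim (2000) gave a normal limit for $\hat h_K-\hat h_0$. The aim of this note is a simpler proof of that limit, under conditions (i)-(iii) below.

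## 2. THEORETICAL RESULTS

The only earlier proof known to us is Kim's, which follows the treatment of least squares cross-validation by Hall and Marron (1987). (For related theory of likelihood cross-validation see van Es (1991).) It evaluates the derivative of each criterion at its random minimizer, and this calls for four ingredients:

- consistency, taken from Marron and Härdle (1986) and Marron (1987);
- uniform bounds and equicontinuity for the derivative processes, taken from Hall and Marron (1987) and Kim (1997);
- a preliminary rate of convergence, deduced from those bounds;
- a central limit theorem, taken from Hall and Marron (1987).

Our argument does not need the first three, and it proves the fourth directly. We assume the following.

(i) $K$ is symmetric, compactly supported and continuously differentiable on $\mathbb R$, with $\int K=1$ and $\int z^2K(z)\,dz=2k\ne0$.

(ii) $f$, $f'$ and $f''$ are bounded, and $f''$ is uniformly continuous.

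(iii) $w$ is bounded and measurable, $f\ge\gamma$ on $\{w>0\}$ for some $\gamma>0$, and $\int(f'')^2w>0$.

With $L(z)=-zK'(z)$, define

$$c_1=\int K^2\int fw,\quad c_2=k^2\int(f'')^2w,\quad c_0=\Big(\frac{c_1}{4c_2}\Big)^{1/5},\quad c_3=2c_1c_0^{-3}+12c_2c_0^2,$$

$$\sigma_c^2=(2/c_0)^3\int f^2w^2\int L^2+(4kc_0)^2\Big\{\int(f''w)^2f-\Big(\int f''wf\Big)^2\Big\}.$$

**Theorem 1.** *If (i)-(iii) hold, then*

$$n^{3/10}(\hat h_K-\hat h_0)\to N(0,\sigma_c^2c_3^{-2})$$

*in distribution.*

Conditions (i) and (ii) are weaker than Kim's, which also ask for Hölder continuity of $K'$ and integrability of $f'$ and $f''$. Kim lists no condition on $w$, and prints the constants with $w$ replaced by $1$. The following remarks explain why we depart from this. They are not used in the proof.

*Remark 1 (the weight must be restricted).* The lower bound in (iii) is implicit in Kim's proof, which controls $(\hat f_{j,h}-f)/f$ on the support of $w$ through its numerator. The bound cannot simply be dropped.

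Take $w\equiv1$ and $f$ Cauchy, and let $K$ vanish outside $[-A,A]$. With probability tending to one, some $X_j$ exceeds $n^{3/4}$. The expected number of pairs $i\neq j$ with $X_j>n^{3/4}$ and $|X_i-X_j|\le A$ is $O(n^2n^{-3/4}n^{-3/2})=o(1)$. So, with probability tending to one, $CV(h)=\infty$ for every $h\le1$. This is the tail effect found by Schuster and Gregory (1981).

*Remark 2 (the constants depend on the weight).* Let $w$ be the indicator of an interval of small length $\ell$ about a point where $ff''\ne0$. Then $c_0\asymp1$, $c_3\asymp\ell$ and $\sigma_c^2\asymp\ell$, so the limiting variance has order $1/\ell$.

The printed constants are the limits of ours for $w_m=1_{\{f\ge1/m\}}$ as $m\to\infty$. This follows by dominated convergence, since $f''=0$ almost everywhere on $\{f=0\}$. By a diagonal argument, the theorem holds with exactly the printed variance for $w=w_{m_n}$, if $m_n\to\infty$ slowly enough.

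The main simplification is Lemma 3. It compares values of the criterion, which are integrals of the derivative, so Fubini's theorem reduces the problem to moments at a fixed bandwidth.

Several other ideas are borrowed. The statistic $U$ below, and the cancellation of the noise common to both criteria, come from Hall and Marron (1987) and Kim (2000). Comparing a criterion with a quadratic, up to an error of the form (3.9), is standard in M-estimation; see Pollard (1985). The martingale in Lemma 2 follows Hall (1984). The Efron-Stein inequality was applied to density estimation by Devroye (1987), and was combined with the martingale central limit theorem for cross-validated risks by Austern and Zhou (2020).

## 3. PROOFS

We quote only three general results.

- *Rosenthal's inequality* (Rosenthal, 1970). For independent centred $Y_i$ and $r\ge2$, $E|\sum Y_i|^r\le C_r\{(\sum EY_i^2)^{r/2}+\sum E|Y_i|^r\}$.
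- *The Efron-Stein inequality* (Boucheron, Lugosi and Massart, 2013, Theorem 3.1). If $T$ and $T^{(i)}$ are square integrable functions of the sample and $T^{(i)}$ does not involve $X_i$, then $\operatorname{Var}T\le\sum_iE(T-T^{(i)})^2$.
- *The martingale central limit theorem* (Hall and Heyde, 1980, Corollary 3.1). Let $Y_{nj}$ be martingale differences for $\mathcal F_j=\sigma(X_1,\dots,X_j)$. If $\sum_jEY_{nj}^4\to0$ and $\sum_jE(Y_{nj}^2\mid\mathcal F_{j-1})$ tends in probability to a constant $\sigma^2$, then $\sum_jY_{nj}\to N(0,\sigma^2)$ in distribution.

Throughout, $n$ is large, estimates are uniform in $h\in H_n$, and $c,C$ are positive constants. A dot denotes $h\,\partial/\partial h$, the derivative in $\log h$. Put

$$\rho=\rho(h)=(nh)^{-1}+h^4,\qquad\text{so that}\quad n^{-4/5}\le\rho\le2n^{-\delta}.$$

Let $v=w/f$, with $v=0$ where $w=0$. By (iii), $v$ is bounded and $w$ is integrable. For bounded functions $p(x,y)$ and $q(x,y)$ define

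$$\bar p_j=\frac1{n-1}\sum_{i\ne j}p(X_j,X_i),\qquad B(p,q)=\frac1n\sum_jv(X_j)\bar p_j\bar q_j,$$

$$U(q)=\frac2n\sum_j\Big\{\int q(x,X_j)u(x)\,dx-w(X_j)\bar q_j\Big\},$$

and the norm

$$\|p\|_h=h\sup|p|+\sup_xE\{|p(x,X)|+|p(X,x)|\}+h^{-2}\sup_x|Ep(x,X)|.$$

We apply these to $e_h(x,y)=K_h(x-y)-f(x)$ and to $\dot e_h(x,y)=J_h(x-y)$, where $J=L-K$. The corresponding averages $\bar p_j$ are $a_j=\hat f_{j,h}(X_j)-f(X_j)$ and $\dot a_j$.

**Proof of Theorem 1.** We use Lemmas 1-3, which are proved afterwards.

*The mean curve.* The bias $\beta_h(x)=Ee_h(x,X)=\int K(z)f(x-hz)\,dz-f(x)$ vanishes at $h=0$, together with its first $h$-derivative. Its second $h$-derivative is $2kf''(x)+o(1)$, uniformly in $x$. Hence

$$(\beta_h,\dot\beta_h,\ddot\beta_h)=(1,2,4)\,kh^2f''+o(h^2).\tag{3.1}$$

Since $K$ and $J$ are continuous with compact support, (3.1) gives

$$\|e_h\|_h+\|\dot e_h\|_h\le C,\qquad \|e_{h'}-e_h\|_h+\|\dot e_{h'}-\dot e_h\|_h\to0\quad\text{if }h'/h\to1.\tag{3.2}$$

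Let

$$M(h)=EB(e_h,e_h)=\int w\Big\{\beta_h^2+\frac1{n-1}\Big[\frac1h\int K^2(z)f(x-hz)\,dz-(f+\beta_h)^2\Big]\Big\}dx.$$

Differentiating under the integral and using (3.1), we get

$$\dot M=-\frac{c_1}{nh}+4c_2h^4+o(\rho),\qquad \ddot M=\frac{c_1}{nh}+16c_2h^4+o(\rho).$$

So $\dot M$ has a zero $h_*\sim c_0n^{-1/5}$, and

$$\ddot M\ge c\rho\ \text{ on }H_n,\qquad n^{4/5}\ddot M(h)\to\lambda:=c_0^2c_3\quad\text{if }h/h_*\to1.\tag{3.3}$$

*The logarithms are finite.* By (3.2) and Lemma 1(a), $E|a_j|^r+E|\dot a_j|^r\le C_r\rho^{r/2}$ for $r\ge2$. For an even $r>2/\delta$, Hölder's inequality gives

$$E\sup_{H_n}a_j^r\le Ea_j(h_*)^r+r\int_{H_n}E|a_j^{r-1}\dot a_j|\,\frac{dh}h\le Cn^{-\delta r/2}\log n=o(1/n).$$

Thus the event $\Omega_n=\{\max_j\sup_{H_n}|a_j|\le\gamma/2\}$ has probability tending to one. On $\Omega_n$ both criteria are finite and continuously differentiable on $H_n$.

*Two identities.* Write $\hat f_h(X_j)-f(X_j)=a_j+r_j$. Here $r_j=\{K_h(0)-\hat f_{j,h}(X_j)\}/n$, so $|r_j|+|\dot r_j|\le C/(nh)\le C\rho$. Then

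$$\dot d_A=2B(e_h,\dot e_h)+R_A,\qquad R_A=\frac2n\sum_jv(X_j)(a_j\dot r_j+r_j\dot a_j+r_j\dot r_j).$$

Since $\frac f{f+a}=1-\frac af+\frac{a^2}{f(f+a)}$, on $\Omega_n$ we also have

$$\dot{CV}=2B(e_h,\dot e_h)+U(\dot e_h)+R_K,\qquad R_K=-\frac2n\sum_j\frac{v(X_j)\,a_j^2\,\dot a_j}{f(X_j)+a_j}.$$

Set $R_K=0$ off $\Omega_n$. On $\Omega_n$, each criterion $Q$ therefore satisfies $\dot Q=\dot M+\xi+R$, with

$$\xi_A=2B(e_h,\dot e_h)-2EB(e_h,\dot e_h),\qquad \xi_K=\xi_A+U(\dot e_h).$$

In both cases

$$E|R(h)|\le C\rho^{3/2},\qquad E|\xi(h)|\le C(\rho/n)^{1/2},\tag{3.4}$$

$$E|\xi(h)-\xi(h_*)|=o(n^{-9/10})\quad\text{if }h/h_*\to1.\tag{3.5}$$

The bound on $R$ follows from the moments of $a_j$ and $\dot a_j$. The two bounds on $\xi$ follow from (3.2) and Lemmas 1(b) and 2(a), because $B$ is bilinear and $U$ is linear.

*Conclusion.* Apply Lemma 3 to both criteria and subtract. The term $\xi_A(h_*)$ cancels, leaving

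$$n^{3/10}(\hat h_K-\hat h_0)=-\frac{n^{9/10}U(\dot e_{h_*})}{c_0c_3}+o_p(1).$$

Lemma 2(b) completes the proof. □

**Lemma 1.** *Let $\|p\|_h\le1$ and $\|q\|_h\le1$. Then*

*(a) $E\big|(n-1)^{-1}\sum_{i\le m}p(x,X_i)\big|^r\le C_r\rho^{r/2}$ for all $x$, all $m<n$ and all $r\ge2$;*

*(b) $\operatorname{Var}B(p,q)\le C\rho/n$.*

**Proof.** (a) The mean of the normalized sum is at most $h^2$ in absolute value. Also $E|p(x,X)|^s\le h^{1-s}$ for $s\geq1$. By Rosenthal's inequality, the $r$th absolute central moment is at most $C_r\{(nh)^{-r/2}+(nh)^{1-r}\}$. Since $nh\ge1$, (a) follows.

(b) Let $B'$, $\bar p_j'$ and $\bar q_j'$ be obtained by deleting all terms that involve $X_n$, keeping the normalizing factors. Then

$$n(B-B')=v(X_n)\bar p_n\bar q_n+\frac1{n-1}\sum_{j<n}v(X_j)\{p(X_j,X_n)\bar q_j+q(X_j,X_n)\bar p_j'\}.\tag{3.6}$$

By symmetry and the Efron-Stein inequality, it suffices to show that (3.6) has second moment $O(\rho)$. By (a), the first term has second moment $O(\rho^2)$.

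For $j,l<n$, conditioning on $X_j,X_l,X_n$ fixes at most two summands of $\bar q_j$, each of size at most $1/\{(n-1)h\}\le2\rho$. The remaining summands are covered by (a), and the same holds for $\bar q_l$. Hence $E(|\bar q_j\bar q_l|\mid X_j,X_l,X_n)\le C\rho$. Expanding the square gives

$$E\Big[\frac1{n-1}\sum_{j<n}|p(X_j,X_n)\bar q_j|\Big]^2\le C\rho\,E\Big[\frac1{n-1}\sum_{j<n}|p(X_j,X_n)|\Big]^2\le C\rho\Big(1+\frac1{nh}\Big).$$

The same argument bounds the sum containing $\bar p_j'$. □

**Lemma 2.** *(a) If $\|q\|_h\le1$, then $EU(q)^2\le C\rho/n$.*

*(b) $n^{9/10}U(\dot e_{h_*})\to N(0,c_0^2\sigma_c^2)$ in distribution.*

**Proof.** (a) Put

$$g(x,y)=w(x)q(x,y)-E\{w(X)q(X,y)\},\qquad b(x)=Eg(x,X),$$

$$G(x,y)=g(x,y)+g(y,x)-b(x)-b(y).$$

Then $Eb(X)=0$ and $|b|\le Ch^2$. The function $G$ is symmetric, with $EG(x,X)=0$ and $\|G\|_h\le C$. Grouping pairs by their larger index gives

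$$U(q)=-\frac2{n(n-1)}\sum_{i\ne j}g(X_j,X_i)=-\frac2n\sum_jS_j(X_j),$$

where

$$S_j(x)=b(x)+\frac1{n-1}\sum_{i<j}G(x,X_i).$$

The $S_j(X_j)$ are martingale differences, and Lemma 1(a) gives

$$E|S_j(x)|^r\le C_r\rho^{r/2}.\tag{3.7}$$

The case $r=2$ proves (a).

(b) Take $h=h_*$, $q=\dot e_h$ and $Y_j=n^{-1/10}S_j(X_j)$, so that $n^{9/10}U(q)=-2\sum Y_j$. Now $\rho\asymp n^{-4/5}$, so (3.7) gives $\sum EY_j^4=O(1/n)$. The conditional variances add up to

$$V=n^{-1/5}\sum_j\int S_j^2f.$$

Deleting the term in $X_i$ turns $S_j$ into $S_j'$, say, and changes $\int S_j^2f$ by

$$\frac1{n-1}\int G(x,X_i)\{S_j(x)+S_j'(x)\}f(x)\,dx.$$

Given $X_i$, the expression in braces equals $2S_j'(x)+O(\rho)$ and has $L^2$ norm at most $C\rho^{1/2}$. By Minkowski's inequality, the change has $L^2$ norm at most $C\rho^{1/2}/n$. The Efron-Stein inequality gives $\operatorname{Var}\int S_j^2f\le C\rho/n$. So the standard deviation of $V$ is at most $Cn^{4/5}(\rho/n)^{1/2}=O(n^{-1/10})$.

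It remains to find the limit of

$$EV=n^{4/5}Eb(X)^2+\frac{n^{4/5}}{2(n-1)}EG(X_1,X_2)^2.$$

By (3.1), $h^{-4}Eb(X)^2\to4k^2\operatorname{Var}\{w(X)f''(X)\}$. Also $G(x,y)=\{w(x)+w(y)\}J_h(x-y)+O(1)$. Continuity of translation in $L^1$ therefore gives

$$hEG^2=\iint J(z)^2\{w(x)+w(x-hz)\}^2f(x)f(x-hz)\,dx\,dz+O(h)\to4\int J^2\int f^2w^2.$$

Integration by parts gives $2\int KL=\int K^2$, whence $\int J^2=\int L^2$. Thus, in probability,

$$4V\to16k^2c_0^4\operatorname{Var}\{w(X)f''(X)\}+\frac8{c_0}\int L^2\int f^2w^2=c_0^2\sigma_c^2.$$

The martingale central limit theorem now proves (b). □

**Lemma 3.** *Let $Q$ be a random function on $H_n$. Suppose that, on an event of probability tending to one, $Q$ is continuously differentiable with $\dot Q=\dot M+\xi+R$, where $\xi$ and $R$ are continuous processes satisfying (3.4) and (3.5). Then any measurable minimizer $\hat h$ of $Q$ satisfies*

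$$n^{3/10}(\hat h-h_*)=-\frac{n^{9/10}\xi(h_*)}{c_0c_3}+o_p(1).$$

**Proof.** Regard all functions of $h$ as functions of $t=\log(h/h_*)$, which ranges over an interval of length at most $\log n$. Let $W(t)=M(t)-M(0)$, so that $W(0)=\dot W(0)=0$. By (3.3), $W$ increases as $t$ moves away from $0$, and

$$W(t)\ge cn^{-4/5}t^2,\qquad W(t)\ge c\rho(t)\min(1,t^2).\tag{3.8}$$

Both bounds come from integrating $\ddot W\ge c\rho$ twice. The second uses that $\rho$ changes by a factor of at most $e^4$ over a unit interval. Define

$$D(t)=\xi(t)-\xi(0)+R(t),\qquad \eta=\int\frac{|D(t)|}{n^{-1}+W(t)}\,dt.$$

We claim that $E\eta\to0$. On $|t|\le1/\log n$, (3.4) and (3.5) give $E|D(t)|=o(n^{-9/10})$ uniformly, while

$$\int_{\mathbb R}\frac{dt}{n^{-1}+cn^{-4/5}t^2}=Cn^{9/10}.$$

So this part contributes $o(1)$. On the rest of the range, (3.4), (3.8) and $\rho(0)\le C\rho(t)$ give

$$\frac{E|D(t)|}{W(t)}\le C(\log n)^2\{(n\rho)^{-1/2}+\rho^{1/2}\}\le C(\log n)^2(n^{-1/10}+n^{-\delta/2}).$$

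This is $o(1/\log n)$, which proves the claim.

On the given event, $Q(t)-Q(0)-W(t)-t\xi(0)=\int_0^tD$. Since $W$ is monotone between $0$ and $t$,

$$|Q(t)-Q(0)-W(t)-t\xi(0)|\le\eta\,\{n^{-1}+W(t)\}\quad\text{for all }t.\tag{3.9}$$

Put $t=n^{-1/10}s$, $F(s)=n\{Q(t)-Q(0)\}$ and $Z=n^{9/10}\xi(0)$. By (3.4), $Z=O_p(1)$. Let $\hat s$ correspond to $\hat h$. When $\eta\le1/2$, (3.8) and (3.9) give

$$0\ge F(\hat s)\ge\tfrac c2\hat s^2-|Z\hat s|-\tfrac12,$$

so $\hat s=O_p(1)$. By (3.3) and (3.9), uniformly on bounded sets,

$$F(s)=\frac\lambda2\Big(s+\frac Z\lambda\Big)^2-\frac{Z^2}{2\lambda}+o_p(1).$$

With probability tending to one, $-Z/\lambda$ lies in the range of $s$, and then $F(\hat s)\le F(-Z/\lambda)$. This forces $\hat s=-Z/\lambda+o_p(1)$. Finally,

$$n^{3/10}(\hat h-h_*)=n^{3/10}h_*\{\exp(n^{-1/10}\hat s)-1\}=c_0\hat s+o_p(1),$$

and $\lambda=c_0^2c_3$. □
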